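# Two Closed Layers Protect Any Recompiled Model under Lattice Assumptions: The Transition Layer of Semi-open Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-open model keeps a few layers in secure hardware and publishes the rest. Experiments suggest that closing a few bottom layers resists certain recovery attacks as well as closing everything. We determine how many closed layers are needed against *all* efficient attackers when the vendor may recompile the model without changing its function.

Assuming Ring-LWE with subexponential modulus, every finite-precision model can be rewritten as a closed deterministic ReLU network with **two hidden layers**, which reads discrete inputs, followed by a public program. The program and the closed network's outputs reveal no more than black-box queries to the model. Assuming subexponential LWE as well, the closed part is polynomial in the security parameter, the input and output lengths and the depth, and only polylogarithmic in the model size.

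Two layers are optimal among modules whose input weights and output values are polynomially bounded integers. In this class, fresh internal noise separates the two placements: one closed layer suffices at the bottom, while two are needed at the top. The results are asymptotic, and the closed layers are constructed rather than trained.

## 1 Introduction

A vendor who installs a language model on a customer's machine can protect only a small part of it with secure hardware. The customer reads the remaining weights, queries the protected part, and may try to assemble a replacement that runs without the hardware. The vendor wants this to be as difficult as copying a model served through an API.

The paper *Archilles' Heel in Semi-open LLMs* (SCARA, 2024) asks for the smallest set of closed layers that achieves this goal. Its experiments indicate that one or two bottom decoder layers are enough, and that top layers are a worse choice. Its theory concerns a transition layer, below which a random parameter error collapses the output. These findings do not bound what a different attacker could do.

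We answer the question against every efficient attacker. The vendor may first *recompile* the model into a closed module and an open program that together compute the same function. Our contributions are as follows.

- **Two closed bottom layers suffice.** Under Ring-LWE, any finite-precision model can be recompiled so that a deterministic ReLU network with two hidden layers and discrete inputs gives the resilience of full closure. With subexponential LWE, this network depends only polylogarithmically on the model size, for given depth and input and output lengths. This is our main result. (see Section 4.1)
- **One decoder layer suffices.** The closed network fits in one softmax decoder layer together with its embedding, without normalization and in exact arithmetic. (see Section 4.1)
- **One deterministic hidden layer never suffices.** If its input weights and output values are polynomially bounded integers, it can be replaced in polynomial time under any input distribution. This needs no hardness assumption. (see Section 4.2)
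- **With noise, the bottom is strictly better.** In the same class and under the same lattice assumptions, a noisy module needs exactly one hidden layer at the bottom and exactly two at the top. (see Section 4.3)

## 2 Related Works

**Semi-open Models.** Shen et al. (2023) close the upper layers, and SCARA (2024) closes the lower ones. Refael et al. (2024) divide selected weight matrices between trusted and untrusted hardware, which then run an inference protocol. Saini et al. (2026) break protocols that rely on precomputed masks. Our closed module is stateless and is called once per input.

**Model Recovery Attacks.** Bhattamishra et al. (2026) learn single-head attention from real-valued queries. Recent attacks extract deep transformers from vector inputs (arXiv:2612.10685) and token inputs (arXiv:2612.30743). Chen et al. (2022) prove hardness of learning two hidden layers from examples, and a larger constant depth from queries. Hardness of learning some network does not show that it can protect an arbitrary other model.

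Our attack adapts low-rank learning: multiplicity automata (Beimel et al., 2000), and the use of spanners and convex programs to control errors (Liu & Moitra, 2025; Golowich et al., 2025).

**Small Trusted Modules.** Goldwasser et al. (2013) protect any circuit with a small secret input encoder, which is itself a general circuit. Bitansky et al. (2011) use hardware that checks and decrypts a homomorphic computation. Applebaum (2014) reduces general obfuscation to constant-depth threshold circuits, and we reuse that reduction.

The closest earlier work is Canetti & Chen (2017). They obtain reusable garbling for logarithmic-depth circuits from a lattice pseudorandom function of product form. Their trapdoor construction may offer another route to our Lemma 3.

We take the product function and its Chinese-remainder evaluation from Banerjee et al. (2012), and polynomial-valued ciphertexts from Brakerski & Vaikuntanathan (2011a). Masking a graph by random node values is a standard device from secret sharing and partial garbling (Ishai & Wee, 2014). To our knowledge, universality with two deterministic layers and the exact thresholds are new.

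## 3 Preliminaries

### 3.1 Security Threat: Semi-open Model Recovery

**Victims.** A victim is a Boolean circuit $f:\{0,1\}^n\to\{0,1\}^m$ of size $s\ge n+m$ and depth $d$. This includes any deterministic finite-precision model with bounded context. All sizes are polynomial in a security parameter $\kappa$. Efficient attackers are polynomial-size circuits, and *indistinguishable* means that their advantage is negligible in $\kappa$.

**Closed modules.** A *module of size $S$* is a layered ReLU network with binary inputs and an affine output layer. It has at most $S$ nodes, and its weights and biases are integers of at most $S$ bits. We require a **low-precision interface**: the weights leaving the inputs, and all output values, have absolute value at most $S$. A *noisy* module has additional hidden input bits, drawn uniformly and afresh at each call.

**Deployments.** A compiler is a randomized polynomial-time algorithm that maps $f$ to a deterministic open program $G$ and a closed module $H$. For each $x$, except with negligible probability,

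$$G(x,H(x))=f(x)\quad\text{(closed bottom)},\qquad\text{or}\qquad H(G(x))=f(x)\quad\text{(closed top)}.$$

The attacker receives $G$ and samples from the data distribution. It queries $H$ adaptively on any binary inputs and sees the complete outputs. It must produce a program $\hat f$ that runs without $H$.

### 3.2 Problem Formulation

**Definition 1.** A compiler is *black-box equivalent* if there is a polynomial-time stateful simulator with the following properties. It produces an open program from $\kappa,n,m,s,d$ alone. It answers each module query using at most one query to $f$. For every sequence of victims, its program and answers are indistinguishable from the real ones.

Following SCARA (2024), the recovery ratio of an attacker $\mathcal A$ is

$$R(\mathcal A)=\frac{\mathbb E[\mathrm{score}(\hat f(X),Y)]}{\mathbb E[\mathrm{score}(f(X),Y)]}.$$

Suppose the score is efficiently computable and lies in $[0,1]$, and the denominator is at least inverse polynomial. Definition 1 then gives, for every efficient $\mathcal A$, an efficient attacker $\mathcal A'$ on the **fully closed** model with no more queries and

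$$R(\mathcal A)\le R(\mathcal A')+\mathrm{negl}(\kappa).$$

Indeed, $\mathcal A'$ runs $\mathcal A$ against the simulator. If the scores differed, evaluating $\hat f$ on a fresh example would distinguish the two experiments. Our question is therefore:

*How many hidden layers must be closed by a black-box equivalent compiler that works for every victim?*

### 3.3 Assumptions

For $N$ a power of two, let $\mathcal R=\mathbb Z[X]/(X^N+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. The error distribution $\chi$ draws coefficients independently from an efficiently tabulated distribution on $\{-N,\dots,N\}$, such as a truncated discrete Gaussian.

**Assumption 1 (Ring-LWE with subexponential modulus; Lyubashevsky et al., 2010).** There are such a $\chi$ and a constant $\gamma>0$ with the following property. Let $q=q(N)\le 2^{N^\gamma}$ be any product of distinct primes congruent to $1$ modulo $2N$. Then polynomially many pairs $(a_i,a_i\sigma+e_i)$, with $a_i$ uniform in $\mathcal R_q$ and $\sigma,e_i\sim\chi$, are indistinguishable from uniform pairs.

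**Assumption 2 (subexponential LWE).** For some $\gamma'>0$, LWE in dimension $k$ with modulus-to-noise ratio $2^{k^{\gamma'}}$ is secure against circuits of size $2^{k^{\gamma'}}$, with subexponentially small advantage.

Assumption 2 is used only through the published results stated as Facts 2 and 3 in the appendices.

## 4 Methodology

### 4.1 Protecting Any Model with Two Bottom Layers

**Theorem 1.** *Under Assumption 1, there is a black-box equivalent compiler whose closed bottom is a deterministic module with two hidden layers and size $\mathrm{poly}(\kappa,s)$. Under Assumptions 1 and 2, its size can be reduced to $\mathrm{poly}(\kappa,n,m,d,\log s)$.*

The proof is in Appendix A. The difficulty is that a deterministic module must generate its own pseudorandomness. Our pseudorandom bits already take both layers, which leaves no layer to compute with them.

We therefore use pseudorandom values *before* they are rounded, when they are still linear in the first layer. The construction has four steps.

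1. The first layer computes values modulo $q$ that are very close to pseudorandom ones.
2. These values mask the edge weights of a public branching program. The second layer rounds the masked weights. The result reveals only the approximate weight of the path selected by $x$.
3. We arrange for this weight to be the decryption of a homomorphic evaluation. This implements any secret constant-depth circuit.
4. Randomized encodings extend the construction to every circuit.

The next statement concerns a decoder layer $Y=X+\mathrm{Attn}(X)$ with output $Y+\mathrm{MLP}(Y)$. It has causal multi-head softmax attention, a ReLU MLP with one hidden layer, and no normalization.

**Corollary 1.** *In Theorem 1, the closed module can be replaced by additive token and position embeddings followed by one such decoder layer, with real weights and exact arithmetic. The size grows only polynomially. Black-box equivalence holds even though the attacker sees the whole output at every position.*

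### 4.2 Recovering One Closed Layer

**Theorem 2.** *Let $H$ be a deterministic or noisy module of size $S$ with one hidden layer, and let $\bar H(z)$ be its mean output on $z$. Let $\mathcal D$ be any input distribution. Given samples from $\mathcal D$ and queries to $H$, an attacker running in time $\mathrm{poly}(S,1/\varepsilon,1/\delta)$ outputs, with probability at least $1-\delta$, a standalone program $\hat H$ satisfying*

$$\Pr_{z\sim\mathcal D}\big[\|\hat H(z)-\bar H(z)\|_\infty>1/8\big]\le\varepsilon .$$

**Remark 1:** The proof is in Appendix B. If $H$ is deterministic, rounding $\hat H$ gives the *exact* output on all but an $\varepsilon$ fraction of inputs. Amplification of errors by the open layers therefore cannot stop this attack.

### 4.3 The Transition Layer

**Theorem 3.** *Under Assumptions 1 and 2, the least number of hidden layers in the closed module of a black-box equivalent compiler, for modules with a low-precision interface, is as follows.*

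| Placement | Deterministic | Noisy |
|---|:-:|:-:|
| Bottom | 2 | **1** |
| Top | 2 | 2 |

*Each entry is attained with size $\mathrm{poly}(\kappa,n,m,d,\log s)$. With fewer layers, no polynomial size suffices.*

**Remark 2:** The proof is in Appendix C. Apart from Theorem 1, the upper bounds are short deductions from known cryptographic tools.

**Remark 3:** A noisy bottom can carry information in correlations between its outputs, which the open program then decodes. A noisy top must output the answer itself, so learning its mean is enough to replace it.

## 5 Discussions

**Customizability.** Theorem 1 can be applied to any prefix of a model. The layers above it stay in their original form and receive the same inputs, so their fine-tuning is unchanged. Resilience equals that of closing the entire prefix, with $m$ now the length of its output representation.

To tune protected layers, one can make an adapter part of the victim's input. The deployment then reveals no more than an API that accepts such adapters, and the closed size grows with the adapter length. The recompiled program itself is not meant for gradient training.

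**Limitations.** The polynomials are far too large for current deployment. The closed weights are specially constructed, so the theorems do not certify the trained layers selected by SCARA. The module must accept only discrete inputs and must keep its large internal integers secret. Theorem 2 and the lower bounds require the low-precision interface, and we make no optimality claim without it.

## 6 Conclusion

Under lattice assumptions, any finite-precision model can be recompiled so that two closed bottom layers give the resilience of full closure against all efficient attackers. For modules with a low-precision interface this is optimal. Internal noise lowers the requirement to one layer at the bottom, but not at the top.

## A Proof of Theorem 1

We fix notation, prove three lemmas, and then assemble the compiler. Throughout, $\kappa$ is sufficiently large.

### A.1 Notation

For integers $I$ and $a$,

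$$\mathbf 1[I\ge a]=\mathrm{ReLU}(I-a+1)-\mathrm{ReLU}(I-a).\tag{1}$$

Hence an integer-valued function on an integer interval that changes value $k$ times is computed by $2k$ ReLUs and an affine output, with integer weights.

For $z\in\mathcal R$, let $\|z\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and samples from $\chi$ have norm at most $N^2$. Write $[z]_0$ for the constant coefficient. For a residue $y$ modulo $q$, write $|y|$ for its distance to $q\mathbb Z$.

By the quantitative form of Linnik's theorem (Iwaniec & Kowalski, 2004, Chapter 18), there is a constant $c$ such that, for large $N$, at least $N$ primes $p\le N^c$ satisfy $p\equiv1\pmod{2N}$. Given a polynomially bounded $E\ge\kappa$, we can therefore choose $N=\mathrm{poly}(E)$ with $N>E$, and a product $q$ of distinct such primes, with

$$N^E\le q\le N^{E+c}\le 2^{N^\gamma}.$$

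We say that $(N,q)$ has *level $E$*. Since $X^N+1$ splits modulo each of these primes, there is an efficiently computable isomorphism

$$\mathcal R_q\cong\prod_{j=1}^J\mathbb F_{p_j},\qquad J\le N^2,\quad 2N<p_j\le N^c.$$

Write $z^{(j)}$ for the $j$-th coordinate of $z$. Every additive map $\mathcal R_q\to\mathbb Z_q$ is a sum of functions of the individual coordinates.

### A.2 Almost Pseudorandom Values in One Layer

This lemma recasts the construction and argument of Banerjee et al. (2012).

**Lemma 1.** *Let $(N,q)$ have level at least $2n+\kappa+1$. Draw $a$ uniformly from $\mathcal R_q$ and $\sigma_1,\dots,\sigma_n$ from $\chi$, and put*

$$F(x)=\Big[a\prod_{i=1}^n\sigma_i^{x_i}\Big]_0\in\mathbb Z_q .$$

*(i) One can efficiently compute vectors $w_j\in\{1,\dots,nN^c\}^n$ and tables $\tau_j$ with $F(x)=\sum_{j=1}^J\tau_j(w_j\cdot x)$.*

*(ii) Under Assumption 1, $F$ can be coupled with a function $\tilde F$ whose oracle is indistinguishable from a uniformly random function, with $|F(x)-\tilde F(x)|\le2^{-\kappa}q$ for all $x$.*

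*Proof.* (i) Fix a generator $g_j$ of $\mathbb F_{p_j}^\times$. If $\sigma_i^{(j)}\ne0$, let $w_{ji}\in\{1,\dots,p_j-1\}$ be its discrete logarithm. Otherwise let $w_{ji}=np_j$. The $j$-th coordinate of $a\prod_i\sigma_i^{x_i}$ is zero if $w_j\cdot x\ge np_j$, and equals $a^{(j)}g_j^{w_j\cdot x}$ otherwise. The claim follows because $[\cdot]_0$ is additive.

(ii) Define ring elements on binary strings $y$ by

$$Z(\emptyset)=a,\qquad Z(y0)=Z(y),\qquad Z(y1)=Z(y)\sigma_{\mathrm{len}(y)+1}+e_y,$$

with independent $e_y\sim\chi$. Put $\tilde F(x)=[Z(x)]_0$. The difference between $Z(x)$ and $a\prod_i\sigma_i^{x_i}$ has a representative of norm at most $\sum_{i=1}^nN^{2i}\le N^{2n+1}\le2^{-\kappa}q$.

In hybrid $i$, give the strings of length $i$ independent uniform values, and use the recursion for longer strings. Hybrid $0$ gives $\tilde F$, and hybrid $n$ gives a random function.

To compare hybrids $i$ and $i+1$, assign a fresh challenge pair to $(Z(y0),Z(y1))$ for each queried prefix $y$ of length $i$. Sample the later secrets once and the later errors as needed. Ring-LWE pairs produce hybrid $i$, and uniform pairs produce hybrid $i+1$. ∎

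### A.3 Revealing a Path Weight with Two Layers

A *weighted program* is a directed acyclic graph with $V$ nodes, a start node without incoming edges, and one sink. The other nodes are *interior*. Each non-sink node $v$ has an index $i(v)\in[n]$ and edges to nodes $v^0,v^1$, with weights $\omega(v,0),\omega(v,1)\in\mathbb Z_q$. No edge joins the start to the sink.

An input $x$ selects a path from the start by following edge $x_{i(v)}$ at $v$. Let $\omega(x)$ be its total weight. The *skeleton* is the program without its weights.

Take an independent copy $F_v$ of Lemma 1's function for each interior node, and set $F_v=0$ at the start and the sink. For a positive integer $P$ and each non-sink node $v$, with $b=x_{i(v)}$, define

$$y_v(x)=\omega(v,b)+F_{v^b}(x)-F_v(x),\qquad H_v(x)=\lfloor P\,y_v(x)/q\rfloor ,\tag{2}$$

where $y_v(x)$ is represented in $\{0,\dots,q-1\}$.

**Lemma 2.** *Let $V$ and $P$ be polynomially bounded.*

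*(i) $H$ is a deterministic module of polynomial size with two hidden layers.*

*(ii) From the skeleton, $x$ and $H(x)$, one can compute $\omega(x)$ to within $Vq/P$.*

*(iii) Under Assumption 1, the oracle $H$ can be simulated from the skeleton and, for each query $x$, a value $\omega'(x)$ with $|\omega'(x)-\omega(x)|\le2^{-\kappa}q$. Here $\omega'$ is any fixed function, and the distinguisher may know all the weights.*

*Proof.* (i) By Lemma 1(i), $y_v$ is a sum modulo $q$ of at most $3J+1$ terms. Each depends only on a pair $(w\cdot x,x_{i(v)})$, where we take $w=(1,\dots,1)$ for the term $\omega(v,b)$. Each term is thus a function of the single linear form

$$2\,w\cdot x+x_{i(v)},\tag{3}$$

whose coefficients are positive, polynomially bounded integers.

Represent each term in $\{0,\dots,q-1\}$, and let $I_v(x)$ be their sum over the integers. By (1), $I_v$ is affine in one hidden layer of polynomial size. Moreover,

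$$H_v=\lfloor PI_v/q\rfloor\bmod P,\qquad 0\le I_v<(3J+1)q .$$

As a function of $I_v$, this changes value at most $(3J+1)P$ times. A second use of (1) computes it. The outputs lie in $\{0,\dots,P-1\}$, so the interface has low precision.

(ii) Along the selected path the values $F_v$ cancel, so the labels $y_v$ sum to $\omega(x)$. Each label is within $q/P$ of $qH_v/P$.

(iii) In the first hybrid, replace each $F_v$ in (2) by $\tilde F_v$. In the second, replace the $\tilde F_v$ by independent uniform functions. These hybrids are indistinguishable by Lemma 1(ii).

In either hybrid, call a query *borderline* if one of its labels is within $2^{1-\kappa}q$ of a multiple of $q/P$. In the second hybrid, each label of a fresh query is uniform, because every edge has an interior endpoint. A fresh query is therefore borderline with probability at most $VP(2^{2-\kappa}+1/q)$.

This event can be tested efficiently from the weights and the node values. Its probability is therefore negligible in the first hybrid as well. The real oracle and the first hybrid agree until a borderline query occurs, since their labels differ by at most $2^{1-\kappa}q$. Thus the real oracle is indistinguishable from the second hybrid.

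Fix a fresh query in the second hybrid. The map from interior node values to interior labels is a bijection, because (2) can be solved backwards from the sink. The interior labels are therefore independent and uniform. The start label is $\omega(x)$ minus the sum of the interior labels on the path.

The simulator samples labels in this way with $\omega'(x)$ in place of $\omega(x)$, rounds them, and stores the answer for repeated queries. This substitution changes the answer only on a borderline query. ∎

### A.4 Secret Circuits of Constant Depth

**Lemma 3.** *Let $U(K,x)$ be a public circuit of polynomial size and constant depth, made of majority and NOT gates. Under Assumption 1, any secret string $K$ can be compiled into an open program $G$ and a deterministic two-hidden-layer module $H$ of polynomial size, with $G(x,H(x))=U(K,x)$ for all $x$. The program and oracle can be simulated given only $U(K,x)$ at the queried inputs.*

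*Proof.* **Arithmetization.** Choose a polynomially bounded prime $t\ge3$ larger than every fan-in. Modulo $t$, a majority gate is a polynomial of degree less than $t$ in the sum of its inputs, and NOT is $z\mapsto1+(t-1)z$.

Each output bit of $U$ is therefore congruent modulo $t$ to an arithmetic formula $A(K,x)$ of constant depth $\Delta\ge1$. Its addition and multiplication gates have fan-in at most $t$, and its constants lie in $\{0,\dots,t-1\}$. Its degree and number of leaves are at most $D=t^\Delta$, which is polynomial.

Choose $(N,q)$ of level $3D+2n+\kappa+1$. Every prime factor of $q$ exceeds $D\ge t$. Put $u=t^{-1}\bmod q$. Since $tu\equiv1$ and $t>1$, we have $|u|\ge(q-1)/t\ge q/(2t)$.

**Encryption.** Draw $\sigma,e_i\sim\chi$ and uniform $a_i\in\mathcal R_q$. Publish the polynomials

$$c_i(Y)=(a_i\sigma+te_i+K_i)-a_iY\in\mathcal R_q[Y].$$

Then $c_i(\sigma)=K_i+te_i$. For one output bit $U$ with formula $A$, define

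$$\omega(x)=u\,[A(c(\sigma),x)]_0 .$$

When $A(K+te,x)$ is evaluated over $\mathcal R$, each leaf has norm at most $N^3$. A gate whose inputs have norm at most $B\ge t$ has norm at most $B^t$. Hence

$$A(K+te,x)=U(K,x)+t\,r_x,\qquad r_x\in\mathcal R,\quad\|r_x\|\le N^{3D}.$$

It follows that

$$|\omega(x)-u\,U(K,x)|\le N^{3D}\le2^{-\kappa}q.\tag{4}$$

**The weighted program.** The polynomial $A(c(Y),x)$ has degree at most $D$ in $Y$. Since $1,\dots,D$ are units modulo $q$, the Lagrange polynomials $\lambda_0,\dots,\lambda_D$ for the nodes $0,\dots,D$ exist, and

$$A(c(\sigma),x)=\sum_{k=0}^D\lambda_k(\sigma)\,A(c(k),x).$$

Each map $z\mapsto u[\lambda_k(\sigma)z]_0$ is additive. There are therefore tables $\psi_{kj}:\mathbb F_{p_j}\to\mathbb Z_q$, computable from $\sigma$, such that

$$\omega(x)=\sum_{k=0}^D\sum_{j=1}^J\psi_{kj}\big(A(c(k)^{(j)},x)\big).\tag{5}$$

The argument of $\psi_{kj}$ is a formula over the small field $\mathbb F_{p_j}$, whose leaves are public constants and bits of $x$. A depth-first evaluation reads the leaves in a fixed order and stores one partial sum or product per level. This gives a branching program with one initial node and at most $(D+1)p_j^\Delta$ nodes. Its final nodes are indexed by the value of the formula.

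Concatenate these programs. From the final node with value $z$, direct both edges to the initial node of the next program, or to the sink after the last program. Give these edges weight $\psi_{kj}(z)$, and give all other edges weight zero.

By (5), the path weight is $\omega(x)$. The number $V$ of nodes is polynomial, and the skeleton is computable from the published ciphertexts.

**Correctness.** Apply Lemma 2 with $P=8tV$. By (4), the open program obtains $u\,U(K,x)$ with error at most $q/(8t)+2^{-\kappa}q<q/(4t)$. Since $|u|\ge q/(2t)$, this determines the bit. For several output bits, use the same ciphertexts and place independently sampled modules side by side.

**Simulation.** Apply Lemma 2(iii) to these modules one at a time, with $\omega'(x)=u\,U(K,x)$. The answers now use only the skeletons and the values $U(K,x)$. The secret $\sigma$ appears only in the ciphertexts.

Given a challenge pair $(a',b')$, form the polynomial $tb'+K_i-ta'Y$. Since $t$ is a unit, this is a correctly distributed ciphertext for a Ring-LWE pair, and has uniform coefficients for a uniform pair. Assumption 1 therefore lets us replace all ciphertexts by uniform ones. The resulting experiment is the required simulator. ∎

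### A.5 Proof of Theorem 1

We use two published results.

**Fact 1 (Applebaum et al., 2006).** Suppose there is a pseudorandom generator in $\mathsf{NC}^1$. Every polynomial-time function $g$ has an efficiently constructible encoding $\hat g(z;r)$ in which each output bit depends on at most four input bits. An efficient decoder always recovers $g(z)$ from it. For every $z$, its distribution under uniform $r$ is indistinguishable from the output of an efficient simulator given $g(z)$ and the input length.

**Fact 2 (reusable garbling; Goldwasser et al., 2013).** Under Assumption 2, there is a compiler for one-bit victims that satisfies Definition 1, whose closed bottom is a randomized Boolean circuit of size $\mathrm{poly}(\kappa,n,d,\log s)$.

**A constant-depth pseudorandom function.** By Lemma 1(ii) and the borderline argument in Lemma 2, the function $x\mapsto\lfloor2F(x)/q\rfloor$ is pseudorandom.

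It can be evaluated from a uniform seed and $x$ by a constant-depth majority circuit. Sampling $\chi$ takes comparisons. The coordinates $\sigma_i^{(j)}$, and negligibly biased samples of $a^{(j)}$, take sums modulo small primes. The entries of $w_j$ and $\tau_j$ are lookups on $O(\log\kappa)$ bits. The remaining operations are iterated additions and comparisons. All of these have constant-depth majority circuits (Chandra et al., 1984).

Independent copies give a function $\mathrm{PRF}_k$ with any polynomial output length. Evaluating one copy with $\kappa$ input bits at more points than it has seed bits gives the generator required by Fact 1. We fix these parameters before choosing the larger ring in Lemma 3.

**The first claim.** Let $g(f,x)=f(x)$ evaluate circuit descriptions of size $s$. Put

$$K=(f,k),\qquad U(K,x)=\hat g\big(f,x;\mathrm{PRF}_k(x)\big).$$

This is a public constant-depth circuit in $(K,x)$. Apply Lemma 3, and append the decoder of Fact 1 to the open program.

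Lemma 3 simulates the deployment from the queried values of $U(K,\cdot)$. Next replace $\mathrm{PRF}_k$ by a random function. Then replace the encoding at each distinct query by its simulation from $f(x)$, storing answers for repeated queries. Fact 1 holds for every input against nonuniform distinguishers, so this hybrid argument permits adaptive queries. This proves black-box equivalence with size $\mathrm{poly}(\kappa,s)$.

**The second claim.** Apply Fact 2 independently to the $m$ output bits. Derive the coins of the closed circuits from an independently keyed pseudorandom function of $x$. This gives a deterministic closed circuit $C$, which we pad to a public size $\mathrm{poly}(\kappa,n,m,d,\log s)$. Correctness and simulation are preserved, with repeated queries answered from storage.

Now apply the first claim to $C$ and publish both open programs. The inner simulator needs only the queried values of $C$. The outer simulator supplies these, and the outer program, from queries to $f$. ∎

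### A.6 Proof of Corollary 1

The module prepends a fixed start token at position $0$ to $x_1,\dots,x_n$. The embedding contains a constant, a one-hot position vector, the token bit, and spare zero coordinates.

Consider a form $\ell(x)=\sum_i\alpha_ix_i$ from (3), and put $\Lambda=\sum_i\alpha_i$. For each $h\in\{1,\dots,\Lambda+1\}$, create a head with a constant query. Give it score $\log h$ at position $0$ and score $\log\alpha_i+x_i\log2$ at position $i$. These scores are linear in the embedding. Let its value be the indicator of position $0$. At position $n$, the head outputs

$$\frac{h}{h+\Lambda+\ell(x)} .$$

The Cauchy matrix with entries $1/(h+\Lambda+\ell)$, for $1\le h\le\Lambda+1$ and $0\le\ell\le\Lambda$, is invertible. Every function of $\ell(x)$ is thus a linear combination of these heads. The output projection can therefore write each $I_v(x)$ into a spare coordinate at position $n$.

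The MLP contains the second hidden layer of $H$. All head outputs lie in $[0,1]$, so sufficiently negative weights on the other position indicators switch these neurons off away from position $n$. The indicator of position $n$ supplies the output biases.

Finally, add neurons computing $\mathrm{ReLU}(-Y)-\mathrm{ReLU}(Y)=-Y$. They cancel the residual stream, including the secret sums $I_v$. The layer outputs $H(x)$, padded with zeros, at position $n$, and zero elsewhere. ∎

## B Proof of Theorem 2

**Rank.** Let $h:\{0,1\}^\ell\to\mathbb R$ be one coordinate of $\bar H$. For $0\le k\le\ell$, define the matrix $M_k[u,v]=h(uv)$, with rows indexed by prefixes of length $k$ and columns by the remaining suffixes.

The mean activation of a neuron depends on $u$ only through an integer partial sum in $[-S^2,S^2]$. Each neuron thus contributes rank at most $2S^2+1$. Including the output bias, every $M_k$ has rank at most $\rho=4S^3$.

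**Attack.** Put $\eta=1/(40\ell\rho^2)$ and $T=\lceil4S^2\rho/(\varepsilon\delta)\rceil$. Draw $z^1,\dots,z^T$ from $\mathcal D$. By repeated queries, obtain estimates $\tilde h$ at all points

$$z^i_{\le k}\,b\,z^j_{>k+1},\qquad i,j\in[T],\quad 0\le k<\ell,\quad b\in\{0,1\}.$$

Outputs are bounded by $S$. By Hoeffding's inequality, polynomially many queries make all estimates, for all output coordinates, accurate to within $\eta$ with probability at least $1-\delta/2$.

On input $z$, the recovered program solves a linear feasibility problem for $c_0,\dots,c_\ell\in\mathbb R^T$. The constraints are $c_0=(1,0,\dots,0)$, $\|c_k\|_1\le\rho$, and

$$\Big|\sum_i c_k(i)\,\tilde h(z^i_{\le k}\,z_{k+1}\,z^j_{>k+1})-\sum_i c_{k+1}(i)\,\tilde h(z^i_{\le k+1}\,z^j_{>k+1})\Big|\le2\rho\eta\tag{6}$$

for all $j$ and all $k<\ell$. It outputs $\sum_ic_\ell(i)\tilde h(z^i)$, or zero if there is no solution. It uses only the stored estimates.

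**Most inputs are covered.** Call $z$ *covered* if the following holds for each $1\le k\le\ell$. The row of $z_{\le k}$ in $M_k$ is a combination of the sampled rows with coefficients of $\ell_1$-norm at most $\rho$, and the same is true of the column of $z_{>k}$ and the sampled columns.

Among $T+1$ vectors spanning at most $\rho$ dimensions, choose a basis of maximum volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. Thus at most $\rho$ vectors fail to be a combination of the others with coefficient norm at most $\rho$.

By exchangeability, a fresh row or column fails with probability at most $\rho/(T+1)$. A union bound over cuts and output coordinates bounds the expected uncovered mass by $2S^2\rho/(T+1)\le\varepsilon\delta/2$. By Markov's inequality, this mass is at most $\varepsilon$ with probability at least $1-\delta/2$.

**Accuracy on covered inputs.** The row coefficients of a covered input satisfy (6). Indeed, with $h$ in place of $\tilde h$, both sums equal $h(z_{\le k+1}z^j_{>k+1})$.

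Now take any feasible solution. Replacing $\tilde h$ by $h$ in (6) increases the bound to at most $4\rho\eta$. Define

$$g_k=\sum_ic_k(i)\,h(z^i_{\le k}\,z_{>k}).$$

The difference $g_k-g_{k+1}$ is a combination of rows of $M_{k+1}$, evaluated at the column $z_{>k+1}$. That combination has absolute value at most $4\rho\eta$ at every sampled column. Since $z$ is covered, $|g_k-g_{k+1}|\le4\rho^2\eta$.

Finally, $g_0=h(z)$, and the output is within $\rho\eta$ of $g_\ell$. The total error is at most $4\ell\rho^2\eta+\rho\eta\le1/8$. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

**Deterministic bottom.** This is Theorem 1.

**Noisy bottom.** Take the small circuit $C$ from Appendix A.5, and let $g$ evaluate circuits of its size. Close $H(x;r)=\hat g(C,x;r)$, with $C$ hardwired and $r$ fresh at each call.

Each output bit depends on at most four bits, so it is a function of one linear form $b_1+2b_2+4b_3+8b_4$. By (1), one hidden layer suffices. Fact 1 simulates the answers from $C(x)$, and the outer simulator of Appendix A.5 does the rest.

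**Top.** We implement the check-and-decrypt approach of Bitansky et al. (2011), using local checks as in Angluin & Kharitonov (1995).

**Fact 3.** Under Assumption 2, the following exist.

(a) Semantically secure leveled homomorphic encryption with deterministic evaluation and, for bounded errors, perfect correctness. An evaluated bit ciphertext is a vector whose dimension and modulus are polynomial in $\kappa$ and the depth. Its decryption is a bit determined by its inner product with the secret key (Brakerski & Vaikuntanathan, 2011b).

(b) Publicly verifiable noninteractive arguments for a polynomial-time machine with a long fixed input and a short input $y$. The verifier holds a reference string and a digest of the long input, and has size polynomial in $\kappa$, the length of $y$ and the logarithm of the running time. Honest proofs verify. No efficient attacker finds a rejected $y$ with a verifying proof of acceptance, except with negligible probability (Choudhuri et al., 2021; Kalai et al., 2023).

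Publish an encryption of the description of $f$, the evaluation key and the reference string. On input $x$, the open program evaluates a universal circuit of depth $\mathrm{poly}(d,\log s)$ to obtain ciphertexts $c_1,\dots,c_m$. It proves that they are the correct evaluation. Its output $z$ consists of $x$, these ciphertexts, the proof, and every wire value of the verifier.

Let $\nu(z)$ count the violated gate constraints of the verifier, including the requirement that it accepts. Let $\beta_i(z)\in\{0,1\}$ be the decryption of $c_i$. Each constraint involves at most three bits, and each $\beta_i$ is a function of a linear form with polynomially bounded integer coefficients. By (1), these quantities are affine in one hidden layer. The second layer outputs

$$H_i(z)=\mathrm{ReLU}\big(\beta_i(z)-\nu(z)\big).$$

The size is $\mathrm{poly}(\kappa,n,m,d,\log s)$.

If $\nu(z)>0$, the output is zero. If an attacker submits $z$ with $\nu(z)=0$, soundness implies that the output is $f(x)$, except with negligible probability. Since $\nu$ is public, queries can be answered from $f$ without the secret key. Semantic security then lets the simulator encrypt zeros in place of $f$. A deterministic module is a special case of a noisy one, so this proves both upper bounds for the top.

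### C.2 Lower Bounds

Let the victim be a one-bit pseudorandom function on uniform $\kappa$-bit inputs, which exists by Appendix A.5. An efficient attacker on the fully closed model has expected accuracy at most $1/2+\mathrm{negl}(\kappa)$. It therefore suffices to reach expected accuracy $3/4$ against each shallower deployment. We apply Theorem 2 with $\varepsilon=\delta=1/10$.

**One deterministic layer, at either end.** The attacker can sample the inputs of the module, using $G$ if the module is at the top. Rounding $\hat H$ reproduces the module exactly on a $1-\varepsilon$ fraction of those inputs, with probability at least $1-\delta$.

**One noisy layer at the top.** By correctness and Markov's inequality, except with negligible probability over the compilation and $x$, the module errs on $G(x)$ with probability at most $1/(8(S+1))$. Its outputs are bounded by $S$, so then $|\bar H(G(x))-f(x)|\le1/8$. Rounding $\hat H(G(x))$ gives $f(x)$ whenever the guarantee of Theorem 2 also holds.

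**A noisy bottom with no hidden layer.** Here $H(x;r)=Wx+\xi(r)$ for an integer matrix $W$. The attacker estimates the mean outputs at zero and at the unit vectors, and rounds their differences to obtain $W$ exactly, except with negligible probability. One further query at zero gives a sample $\xi$. For every $x$, the vector $Wx+\xi$ has the distribution of $H(x)$. Hence $G(x,Wx+\xi)$ has expected accuracy $1-\mathrm{negl}(\kappa)$.

The first two cases also cover modules without hidden layers, since ReLU fixes binary inputs. Each case contradicts black-box equivalence. ∎
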